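\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vr}{\mathbf{r}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
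\newtheorem{example}[theorem]{Example}

\title[Bit-sizes of exponents in semidefinite programs]{Nearly optimal bounds for bit-sizes of exponents in nonarchimedean semidefinite programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
If the data of a semidefinite program with $n\times n$ matrices are real Laurent series in $t$, then its value, when finite, is a Puiseux series. We study the lowest common denominator $\rho$ of the exponents of this series, without any genericity assumption. By counting the rooted trees of a Markov chain, we show that every prime factor of $\rho$ is at most $2^{n-1}$. Using progression-free sets, we show that every integer $\rho$ with largest prime factor $p$ is attained by a program of size at most $4\log_2 p+(\log\rho)^{1/2+o(1)}$ whose data are affine in $t$. Together with the standard bound $\rho\le 2^{O(n^2)}$, this determines the least size needed for each $\rho$ up to a factor $(\log\rho)^{o(1)}$. In particular, $\rho$ can be as large as $2^{n^{2-o(1)}}$, far beyond the bound $2^{O(n)}$ for Markov chains with $n$ states and fair coins.
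\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the following question. Let $\K\coloneqq\R((t))$ be the field of real Laurent series and let $\F\coloneqq\bigcup_{m\ge1}\R((t^{1/m}))$ be the real closed field of Puiseux series, in which $t$ is a positive infinitesimal. A \emph{program of size $n$} is a problem
\begin{equation}\label{eq:sdp}
\inf\{\tr(A_0X) \colon \tr(A_iX)=b_i \text{ for } i=1,\dots,\ell,\ X\succeq0\}\,,
\end{equation}
where the $A_i$ are symmetric $n\times n$ matrices over $\K$, the $b_i$ belong to $\K$, and $X$ ranges over the symmetric matrices over $\F$. If the program is feasible and bounded below, then it has a value in $\F$. The \emph{ramification index} of a series in $\F$ is the lowest common denominator of its exponents. Which integers are ramification indices of values of programs of size $n$?

\subsection{Context and motivation}
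Allamigeon, Gaubert, and Skomra \cite{ags_generic,ags_tropical} showed that nonarchimedean semidefinite feasibility problems reduce to stochastic mean payoff games, provided that the leading exponents of the data are generic. In that situation only the principal minors of order at most two matter. An inequality $X_{ij}^2\le X_{ii}X_{jj}$ compares one exponent with the average of two others, and it becomes a fair coin that chooses between the rows $i$ and $j$. The denominators of the values of these games enter the condition numbers and complexity estimates of \cite{agks}.

Skomra \cite{skomra} obtained the optimal bounds for such denominators from the Markov chain tree formula. For a chain with $n$ states and transition probabilities in $\{0,\frac12,1\}$, the absorption probabilities have a common denominator of at most $2^{n-2}$. If the chain is irreducible, then its stationary distribution has a common denominator of at most $n2^{n-1}$. It is natural to ask what remains of these bounds when the data are not generic. Leading terms may then cancel, so that the game no longer describes the program. The problem of describing the nongeneric case is raised in \cite[Section~6]{ags_tropical}.

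The same question arises in the perturbation theory of real programs. If the data are polynomials in a parameter $\tau$, then the ramification index of the value $v$ is the least $\rho$ for which $v(\tau^\rho)$ extends meromorphically to $\tau=0$ from the right. Quantifier elimination gives $\rho\le 2^{O(n^2)}$; see also \cite{nrs} for the algebraic degree of semidefinite programming and \cite{bm_degree,bm_analytic} for bounds of this type on the central path. On the other hand, the published examples that we know of have $\rho=2^{O(n)}$. They include the chains of squarings that make Sturm's error bound tight \cite{sturm} and the conic representations of rational powers \cite{bn,wang}. Thus the number of bits of $\rho$ could be anything between linear and quadratic in $n$.

\subsection{Main results}
We write $[m]\coloneqq\{1,\dots,m\}$ and we let $P^+(\rho)$ be the largest prime factor of $\rho$. The letters $c_0$ and $C$ stand for positive absolute constants, which may change from one statement to another. Our first theorem says that the bound for Markov chains survives one prime at a time.

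\begin{theorem}\label{thm:primes}
Consider a feasible program of size $n\ge2$.
\begin{enumerate}
\item[(i)] If its value is finite, then the ramification index of the value has no prime factor greater than $2^{n-1}$.
\item[(ii)] It has a feasible matrix over $\R((t^{1/m}))$ for some $m$ with no prime factor greater than $2^{n-1}$.
\end{enumerate}
\end{theorem}

Every integer up to $2^{n-2}$ is the ramification index of the value of a program of size $n$ (Example~\ref{ex:small}), so this threshold is essentially optimal. Our main theorem shows that the prime factors can nevertheless accumulate almost as far as quantifier elimination permits.

\begin{theorem}\label{thm:roots}
Let $\rho\ge2$ be an integer and let $L\coloneqq\log_2\rho$. There exist
\[
n\le 4\log_2P^+(\rho)+C\sqrt{L}\,e^{C\sqrt{\ln L}}
\]
and an affine space $\A$ of symmetric $n\times n$ matrices, defined by equations with real coefficients, such that the system
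\begin{equation}\label{eq:system}
X\in\A,\qquad X\succeq0,\qquad X_{12}=t,\qquad X_{22}=tX_{12}
\end{equation}
has a solution over $\F$ and every solution satisfies $X_{33}=t^{1/\rho}$. The same holds over $\R$ when $t$ is replaced by any sufficiently small real number $\tau>0$.
\end{theorem}

Let $N(\rho)$ be the least size of a program whose value has ramification index $\rho$. The two theorems determine $N(\rho)$ up to a factor $L^{o(1)}$.

\begin{corollary}\label{cor:size}
For every integer $\rho\ge2$, with $L=\log_2\rho$, we have
\[
\max\bigl\{1+\log_2P^+(\rho),\ c_0\sqrt L\bigr\}\le N(\rho)\le 4\log_2P^+(\rho)+C\sqrt{L}\,e^{C\sqrt{\ln L}}\,.
\]
\end{corollary}

\begin{corollary}\label{cor:largest}
For large $n$, the largest ramification index $\rho_n$ of the value of a program of size $n$ satisfies
\[
n^2e^{-C\sqrt{\ln n}}\le\log_2\rho_n\le Cn^2\,.
\]
The lower bound is witnessed by a program with data affine in $t$ and with value $t^{1/\rho}$, where $\rho$ is a power of two.
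\end{corollary}

We do not know whether the factors $e^{C\sqrt{\ln L}}$ and $e^{-C\sqrt{\ln n}}$ can be removed. They come from Behrend's construction of sets without arithmetic progressions.

Corollary~\ref{cor:largest} bears on both of our motivations. First, the large denominator appears in the \emph{leading} exponent of the value. By \cite[Corollary~1.4]{skomra}, the gains of a chain with $m$ states, fair coins, and integer rewards have denominators at most $(2\sqrt3)^m$. A game of this kind therefore needs $n^{2-o(1)}$ states to have this exponent as its value.

Second, the corollary gives the worst H\"older exponent of real programs whose data are polynomial in $\tau$. If the value $v(\tau)$ has a finite limit as $\tau\downarrow0$, then $|v(\tau)-v(0^+)|=O(\tau^{\alpha})$ with $\alpha=2^{-Cn^2}$, and there are programs with affine data for which $v(\tau)=\tau^\alpha$ with $\alpha\le2^{-n^{2-o(1)}}$. By comparison, the exponent in Sturm's error bound for a fixed linear matrix inequality is at least $2^{1-n}$ \cite{sturm}.

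The proof of Theorem~\ref{thm:primes} shifts the exponents of a feasible matrix by a linear map. The only obstruction to such a shift is a Markov chain with at most $n$ states, to which we apply the tree count of \cite{skomra}. For related questions on descending solutions to a subfield, in the case of number fields, see \cite{hillar,scheiderer}. The proof of Theorem~\ref{thm:roots} extracts roots in many stages that share the same rows of one matrix. It uses the graphs of Ruzsa and Szemer\'edi \cite{rs}. The idea of isolating many independent products in one matrix product by means of progression-free sets is familiar from the work of Coppersmith and Winograd \cite{cw}.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} collects the facts that we need about Puiseux series, midpoints, and induced matchings. We prove Theorem~\ref{thm:primes} in Section~\ref{sec:primes} and Theorem~\ref{thm:roots} in Sections~\ref{sec:products} and~\ref{sec:roots}. The corollaries are deduced in Section~\ref{sec:corollaries}.

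\section{Preliminaries}\label{sec:prelim}

\subsection{Puiseux series and linear maps}
We denote by $\val x$ the least exponent of $x\in\F$, with $\val0=+\infty$. A series is positive if its leading coefficient is positive, and it is \emph{infinitesimal} if $\val x>0$. A real positive definite matrix remains positive definite after an infinitesimal symmetric perturbation. By quantifier elimination \cite{bpr}, a first-order formula with real coefficients and one free variable holds at $t$ in $\F$ if and only if it holds in $\R$ at every sufficiently small $\tau>0$. We refer to this fact as \emph{transfer}.

Maps $\varphi\colon\F\to\F$ are applied to matrices entrywise. Given a symmetric matrix $X^*$ over $\F$, let $\A(X^*)$ be the affine space of symmetric matrices defined by all the affine equations with real coefficients that $X^*$ satisfies.

\begin{lemma}\label{le:maps}
Every matrix $X\in\A(X^*)$ over $\F$ is of the form $\varphi(X^*)$, where $\varphi\colon\F\to\F$ is $\R$-linear and $\varphi(1)=1$.
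\end{lemma}
\begin{proof}
The assignments $1\mapsto1$ and $X^*_{ij}\mapsto X_{ij}$ respect all real linear relations. Hence they define a linear map on a real subspace of $\F$, which we extend to $\F$.
\end{proof}

Suppose that a diagonal block of $X^*$ is the Gram matrix of a family of vectors and that $\varphi(X^*)\succeq0$. Since $\F$ is real closed, the corresponding block of $\varphi(X^*)$ is also a Gram matrix. In other words, to each vector $\mathbf x$ of the family we can associate a vector $\hat{\mathbf x}$ in a Euclidean space over $\F$ in such a way that
\begin{equation}\label{eq:hat}
\ip{\hat{\mathbf x}}{\hat{\mathbf y}}=\varphi(\ip{\mathbf x}{\mathbf y})\,.
\end{equation}

\subsection{Midpoints and rooted trees}\label{sec:midpoints}
Fix $n\ge2$. Let $\Gamma$ be the additive group of rational numbers whose denominators have no prime factor greater than $2^{n-1}$, and let $G\coloneqq\Q/\Gamma$. Multiplication by any integer in $[2^{n-1}]$ is a bijection of $G$. In particular, any two elements $g,g'\in G$ have a unique midpoint $(g+g')/2$.

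The next lemma is a form of the known logarithmic lower bound on the size of balanced sets modulo a prime, see \cite{bds,nq}. We prove it by the tree count used in \cite{skomra}.

\begin{lemma}\label{le:extreme}
Let $b\in G$ and let $S\subset G$ satisfy $|S|\le n$ and $S\setminus\{b\}\neq\emptyset$. Then some element of $S\setminus\{b\}$ is not the midpoint of two distinct elements of $S$.
\end{lemma}
\begin{proof}
Suppose the contrary. For each $g\in S\setminus\{b\}$ choose distinct $g',g''\in S$ with $2g=g'+g''$; both of them differ from $g$. Consider the Markov chain on $S$ that moves from $g$ to $g'$ or $g''$ with equal probabilities, and in which $b$ is absorbing if $b\in S$. Any recurrent class other than $\{b\}$ has at least two elements. If there is such a class, replace $S$ by it and $b$ by one of its elements. We may thus assume that $b\in S$, that $|S|\ge2$, and that $b$ can be reached from every state.

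Let $\hat P$ be the transition matrix restricted to $S\setminus\{b\}$. By the matrix tree theorem \cite{tutte}, $\Delta\coloneqq\det(2I-2\hat P)$ is the number of spanning trees of the transition graph that are directed towards $b$. There is at least one such tree, and each of them selects one of two edges at every state other than $b$. Hence $1\le\Delta\le2^{n-1}$. The integer matrix $2I-2\hat P$ annihilates the vector $(g-b)_{g\in S\setminus\{b\}}$. Multiplying by the adjugate matrix gives $\Delta(g-b)=0$, so $g=b$ for all $g\in S$. This is a contradiction.
\end{proof}

\begin{definition}
A function $\theta\colon G\to\Q$ is \emph{strictly concave on} $S\subset G$ if
\[
\theta\Bigl(\frac{g+g'}2\Bigr)>\frac{\theta(g)+\theta(g')}2\qquad\text{for all distinct } g,g'\in S\,.
\]
The midpoint is not required to belong to $S$.
\end{definition}

\begin{corollary}\label{cor:concave}
Let $S\subset G$ with $|S|\le n$, let $b\in G$, and let $\eta>0$. There is a function $\theta\colon G\to\Q$ that is strictly concave on $S$, attains its maximum at $b$ only, and satisfies $\theta(0)=0$ and $|\theta|<\eta$.
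\end{corollary}
\begin{proof}
By applying Lemma~\ref{le:extreme} repeatedly, we enumerate $S\setminus\{b\}$ as $g_1,\dots,g_k$ so that $g_j$ is not the midpoint of two distinct elements of $S\cap\{b,g_1,\dots,g_j\}$. Put $\theta(b)\coloneqq1$, $\theta(g_j)\coloneqq-4^j$, and $\theta\coloneqq0$ elsewhere. Any pair of distinct elements of $S$ can be written as $\{g,g_j\}$ with $g\in\{b,g_1,\dots,g_{j-1}\}$. Its midpoint is none of $g_j,\dots,g_k$, so the value of $\theta$ there is at least $-4^{j-1}$. On the other hand, $(\theta(g)+\theta(g_j))/2\le(1-4^j)/2<-4^{j-1}$. It remains to subtract $\theta(0)$ and to multiply by a small positive rational number.
\end{proof}

In the opposite direction, we use one explicit family of midpoints. Given integers $2\le q\le2^k$, put
\begin{equation}\label{eq:digits}
d_0\coloneqq q,\qquad d_i\coloneqq\lceil d_{i-1}/2\rceil,\qquad\varepsilon_i\coloneqq2d_i-d_{i-1}\in\{0,1\}\qquad(i\in[k])\,.
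\end{equation}
Then $d_k=1$ and $\sum_i2^{i-1}\varepsilon_i=2^k-q$. By telescoping, every function $\xi\colon\Z\to\F$ satisfies
\begin{equation}\label{eq:telescope}
\sum_{i=1}^k2^{i-1}\bigl(\xi(d_{i-1})-2\xi(d_i)+\xi(\varepsilon_i)\bigr)=\xi(q)-q\,\xi(1)+(q-1)\,\xi(0)\,.
\end{equation}
This gives the following version of a classical construction, cf.\ \cite{reznick,bn,wang}.

\begin{example}\label{ex:small}
Take $q=\rho$, $k=\lceil\log_2\rho\rceil$, and $u=t^{1/\rho}$. Let $X^*\succeq0$ be the matrix $(u^{(d+d')/2})$ indexed by $d,d'\in\{0,d_0,\dots,d_k\}$. Suppose that $X=\varphi(X^*)\in\A(X^*)$ satisfies $X\succeq0$ and $X_{qq}=t$, and put $\xi(d)\coloneqq\varphi(u^d)/u^d$. The matrix with entries $\xi((d+d')/2)$ is positive semidefinite, so every term on the left of \eqref{eq:telescope} is nonnegative. Since $\xi(0)=\xi(q)=1$, we get $\xi(1)\le1$. Hence the minimum of $-X_{11}$ is $-t^{1/\rho}$, and $N(\rho)\le\lceil\log_2\rho\rceil+2$.
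\end{example}

\subsection{Induced matchings}
Let $B(\kappa)\ge\kappa$ be the least integer such that $[B(\kappa)]$ contains $\kappa$ numbers with no nontrivial three-term arithmetic progression. Behrend's theorem \cite{behrend} gives
\begin{equation}\label{eq:behrend}
B(\kappa)\le C\kappa\,e^{C\sqrt{\ln\kappa}}\,.
\end{equation}
The next lemma is the construction of Ruzsa and Szemer\'edi \cite{rs}.

\begin{lemma}\label{le:matchings}
Let $R,\kappa\ge1$ and $r\coloneqq R+B(\kappa)$. There are maps $\alpha,\beta\colon[R]\times[\kappa]\to[r]$, both injective in the second argument, such that
\begin{equation}\label{eq:induced}
\bigl(\alpha(i,a),\beta(i,a')\bigr)=\bigl(\alpha(i'',a''),\beta(i'',a'')\bigr)\ \Longrightarrow\ i=i''\text{ and }a=a'=a''\,.
\end{equation}
\end{lemma}
\begin{proof}
Let $\{n_1,\dots,n_\kappa\}\subset[B(\kappa)]$ be free of progressions, and put $\alpha(i,a)\coloneqq i+n_a$ and $\beta(i,a)\coloneqq i-n_a+B(\kappa)$. The equality in \eqref{eq:induced} gives $n_a+n_{a'}=2n_{a''}$. Hence $a=a'=a''$, and then $i=i''$.
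\end{proof}

\section{Proofs of the main theorems}

\subsection{Bounding the prime factors}\label{sec:primes}
We keep the groups $\Gamma$ and $G$ of Section~\ref{sec:midpoints} and we regard functions on $G$ as functions on $\Q$. The Puiseux series with exponents in $\Gamma$ form a field $\K_\Gamma\supset\K$. For $\theta\colon G\to\Q$ with $\theta(0)=0$, define
\[
\varphi_\theta\Bigl(\sum_e a_et^e\Bigr)\coloneqq\sum_ea_et^{e+\theta(e)}\,.
\]
The exponents of a Puiseux series meet finitely many classes of $G$, so $\varphi_\theta$ maps $\F$ to itself. It is $\K_\Gamma$-linear and fixes $1$. Consequently, it preserves the linear constraints of \eqref{eq:sdp}. The next lemma gives a condition under which it also preserves positive semidefiniteness.

\begin{lemma}\label{le:shift}
Let $X\succeq0$ be an $n\times n$ matrix over $\R((t^{1/m}))$. There is a set $S\subset G$ with $|S|\le n$ such that $\varphi_\theta(X)\succeq0$ whenever $\theta$ is strictly concave on $S$, $\theta(0)=0$, and $|\theta|<1/(4m)$.
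\end{lemma}
\begin{proof}
Write $m=m_1m_2$, where the prime factors of $m_1$ are at most $2^{n-1}$ and those of $m_2$ are greater. Then $m_2$ is odd and $\Gamma\cap\frac1m\Z=\frac1{m_1}\Z$. Let $\K_1\coloneqq\R((t^{1/m_1}))\subset\K_\Gamma$, and for $x\in\K_1^n$ let $\nu(x)\coloneqq\frac12\val(x^TXx)$. We have $\nu(\lambda x)=\val\lambda+\nu(x)$. Since $X\succeq0$, we also have $\nu(x+x')\ge\min\{\nu(x),\nu(x')\}$, and $\nu$ is infinite exactly on $U_0\coloneqq\K_1^n\cap\ker X$.

We first recall why $U_0$ has a complement in $\K_1^n$ with a basis $x_1,\dots,x_{n'}$ such that
\begin{equation}\label{eq:orthogonal}
\nu\Bigl(\sum_i\lambda_ix_i\Bigr)=\min_i\{\val\lambda_i+\nu(x_i)\}\qquad\text{for all }\lambda_i\in\K_1\,.
\end{equation}
Suppose that $x_1,\dots,x_{j-1}$ satisfy \eqref{eq:orthogonal}, let $U$ be the space that they span together with $U_0$, and take $x\notin U$. The function $\nu$ is bounded above on $x+U$. Indeed, otherwise \eqref{eq:orthogonal} and the completeness of $\K_1$ would give a point of $x+U$ that lies in $U_0$. As the finite values of $\nu$ belong to $\frac1{2m}\Z$, we can choose $x_j$ that maximizes $\nu$ on $x+U$. This choice preserves \eqref{eq:orthogonal}.

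Congruences by matrices over $\K_1$ commute with $\varphi_\theta$. We may therefore change the basis, discard the zero rows and columns, and assume that \eqref{eq:orthogonal} holds for the standard basis. Put $e_i\coloneqq\val X_{ii}\in\frac1m\Z$ and let $S$ be the set of classes of the $e_i$ in $G$. Since $X\succeq0$, we have $\val X_{ij}\ge(e_i+e_j)/2$. Let $H_{ij}\in\R$ be the coefficient of $t^{(e_i+e_j)/2}$ in $X_{ij}$.

We claim that for each $g\in S$ the submatrix $H_g$ of $H$ indexed by $\{i\colon e_i\in g\}$ is positive definite. For two such indices, $m_1(e_i-e_j)$ is an integer, and its parity splits the indices into at most two parts. If $i$ and $j$ lie in different parts, then $(e_i+e_j)/2\notin\frac1m\Z$ because $m_2$ is odd, so $H_{ij}=0$. Now fix one part, an index $j$ in it, and a nonzero real vector $a$ supported on it. The vector $x$ with coordinates $a_it^{(e_j-e_i)/2}$ has entries in $\K_1$, and \eqref{eq:orthogonal} gives $\val(x^TXx)=e_j$. The coefficient of $t^{e_j}$ in $x^TXx$ is $a^THa$, which is therefore positive. This proves the claim.

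Let $\theta$ be as in the statement, and divide the $i$th row and column of $\varphi_\theta(X)$ by $t^{(e_i+\theta(e_i))/2}$. A term of $X_{ij}$ whose exponent exceeds $(e_i+e_j)/2$ exceeds it by at least $1/(2m)$, so it becomes infinitesimal. The remaining term becomes $H_{ij}t^{\delta_{ij}}$, where
\[
\delta_{ij}=\theta\Bigl(\frac{e_i+e_j}2\Bigr)-\frac{\theta(e_i)+\theta(e_j)}2\,.
\]
This number is zero if $e_i$ and $e_j$ have the same class, and it is positive otherwise. Thus the rescaled matrix is an infinitesimal perturbation of $\bigoplus_{g\in S}H_g\succ0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:primes}]
For (i), we must show that the value $v$ belongs to $\K_\Gamma$. Suppose that it does not. Let $at^\delta$ be the first term of $v$ with $\delta\notin\Gamma$, and let $v_0\in\K_\Gamma$ be the sum of the preceding terms. Take a feasible matrix $X$ whose objective value $x$ satisfies $v\le x<v+t^{\delta+1}$. Choose $m$ such that $X$ has entries in $\R((t^{1/m}))$, and let $S$ be given by Lemma~\ref{le:shift}.

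Apply Corollary~\ref{cor:concave} with $\eta=1/(4m)$, taking for $b$ the class of $\delta$ if $a>0$ and the class of $0$ if $a<0$. Then $\theta(\delta)$ has the sign of $a$, and $\varphi_\theta(X)$ is feasible with objective value $\varphi_\theta(x)$. The exponents of $x-v_0-at^\delta$ are at least $\delta+1/m$, so
\[
\varphi_\theta(x)-v=at^{\delta+\theta(\delta)}-at^\delta+(\text{terms with exponents greater than }\delta)\,.
\]
The leading term is $-at^\delta$ if $a>0$ and $at^{\delta+\theta(\delta)}$ if $a<0$. In both cases $\varphi_\theta(x)<v$, which is a contradiction.

For (ii), take any feasible $X$, choose $m$ and $S$ as above, and let $\theta$ be given by Corollary~\ref{cor:concave} with $b=0$ and $\eta=1/(4m)$. Strict concavity consists of finitely many strict inequalities, and every class of $G$ is dense in $\Q$. Hence we can perturb $\theta$ at the finitely many nonzero classes that meet $\frac1m\Z$ so that $e+\theta(e)\in\Gamma$ for all $e\in\frac1m\Z$, while keeping the hypotheses of Lemma~\ref{le:shift}. The matrix $\varphi_\theta(X)$ is then feasible and has entries in $\K_\Gamma$.
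\end{proof}

\subsection{Enforcing many products}\label{sec:products}
From now on, $\varphi\colon\F\to\F$ denotes an $\R$-linear map with $\varphi(1)=1$. In view of Lemma~\ref{le:maps}, our aim is to build a small matrix $X^*\succeq0$ such that the conditions $\varphi(X^*)\succeq0$, $\varphi(t)=t$, and $\varphi(t^2)=t^2$ force $\varphi(t^{1/\rho})=t^{1/\rho}$.

\begin{definition}
A series $x$ is \emph{fixed} if $\varphi(x)=x$. It is \emph{rigid} if both $x$ and $x^2$ are fixed.
\end{definition}

The following lemma lets us pull rigid factors out of $\varphi$. For $R=O(\kappa)$, it handles $R\kappa$ products with a matrix of size $\kappa^{1+o(1)}$.

\begin{lemma}\label{le:products}
Suppose that we are given $R$ lists, each consisting of at most $\kappa$ pairs $(\gamma,x)\in\F^2$. There is a matrix $M\succeq0$ over $\F$ of size $3R+2B(\kappa)$ with the following property. If $\varphi(M)\succeq0$ and all the first components $\gamma$ in one list are rigid, then $\varphi(\gamma x)=\gamma\varphi(x)$ for every pair in that list.
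\end{lemma}
\begin{proof}
Pad the lists with pairs $(0,0)$ and denote the pairs by $(\gamma_{i,a},x_{i,a})$, where $i\in[R]$ and $a\in[\kappa]$. Take $r,\alpha,\beta$ from Lemma~\ref{le:matchings}. Let $\vp_1,\dots,\vp_r$ be orthonormal, and put
\[
\vp'_l\coloneqq\sum_{(i,a)\colon\beta(i,a)=l}x_{i,a}\,\vp_{\alpha(i,a)}\quad(l\in[r])\,,\qquad\vg_i\coloneqq\sum_{a}\gamma_{i,a}\,\vp_{\alpha(i,a)}\quad(i\in[R])\,.
\]
Let $M$ be the Gram matrix of these $2r+R$ vectors. By \eqref{eq:induced}, the product $\ip{\vp_{\alpha(i,a')}}{\vp'_{\beta(i,a)}}$ equals $x_{i,a}$ if $a'=a$ and is zero otherwise. In particular, $\ip{\vg_i}{\vp'_{\beta(i,a)}}=\gamma_{i,a}x_{i,a}$.

Suppose that $\varphi(M)\succeq0$ and that the $\gamma_{i,a}$ in the $i$th list are rigid. In the notation of \eqref{eq:hat},
\[
\Bigl\|\hat\vg_i-\sum_a\gamma_{i,a}\,\hat\vp_{\alpha(i,a)}\Bigr\|^2=\sum_a\bigl(\varphi(\gamma_{i,a}^2)-2\gamma_{i,a}\varphi(\gamma_{i,a})+\gamma_{i,a}^2\bigr)=0\,.
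\]
Hence the vector on the left vanishes. Its inner product with $\hat\vp'_{\beta(i,a)}$ is $\varphi(\gamma_{i,a}x_{i,a})-\gamma_{i,a}\varphi(x_{i,a})$.
\end{proof}

\subsection{Extracting roots in stages}\label{sec:roots}
We first describe the idea. Example~\ref{ex:small} spends one row on each term of \eqref{eq:telescope}, although only sums of these terms are needed. A sum of $\kappa$ terms can be read from a single row of a Gram matrix, provided that we have $\kappa$ orthogonal vectors of prescribed lengths. We store approximations of the lengths needed at all the stages as successive ``digits'' of one small family of vectors. The errors of these approximations are corrected on the edges of the graph from Lemma~\ref{le:matchings}. When a stage is over, its digits are rigid, and subtracting them exposes the digits of the next stage.

\subsubsection*{Stages, slots, and packs}
Let $\kappa\coloneqq\lceil\sqrt L\rceil$ and $k\coloneqq\max\{\kappa,\lceil\log_2P^+(\rho)\rceil\}$, so that $\kappa\le k\le2L$. Write $\rho=q_1\cdots q_s$ with $2\le q_j\le2^k$ and with $s$ as small as possible. The product of any two factors exceeds $2^k$, so $sk\le2L+k\le4L$. Put
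\[
u_0\coloneqq t\,,\qquad u_j\coloneqq u_{j-1}^{1/q_j}\quad(j\in[s])\,,
\]
so that $u_s=t^{1/\rho}$. We call $j\in[s]$ a \emph{stage} and $a=(\sigma,i)\in\{-1,1\}\times[k]$ a \emph{slot}. At stage $j$, let $d_i,\varepsilon_i$ be given by \eqref{eq:digits} for $q=q_j$, and define
\[
T_{j,a}\coloneqq2^{i-1}u_j^{\sigma d_{i-1}},\qquad c_{j,a}\coloneqq u_j^{\sigma(d_i-d_{i-1})},\qquad y_{j,a}\coloneqq\sqrt{T_{j,a}}\,,\qquad\omega_{j,a}\coloneqq u_j^{-\sigma\varepsilon_i/2}\,.
\]
Omitting the indices $j,a$, we have
\begin{equation}\label{eq:monomials}
cT=2^{i-1}u^{\sigma d_i},\qquad c^2T=2^{i-1}u^{\sigma\varepsilon_i},\qquad\omega\,cT=2^{(i-1)/2}y\,.
\end{equation}
At each stage we partition the $2k$ slots into \emph{packs} of at most $\kappa$ slots, in such a way that $\sigma$ and $\varepsilon_i$ are constant on each pack. This takes at most $2k/\kappa+4\le6k/\kappa$ packs. Packs of different stages are regarded as different, and their total number $R$ satisfies $R\le24L/\kappa\le24\kappa$.

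\subsubsection*{Digits}
For every slot $a$, put $w_{s+1,a}\coloneqq0$ and $h_{1,a}\coloneqq0$. With $\lambda_j\coloneqq t^{4(j-1)}$, define
\[
z_{j,a}\coloneqq y_{j,a}-t^2y_{j,a}^{-1}\,,\qquad w_{j,a}\coloneqq z_{j,a}+t^4w_{j+1,a}\,,\qquad h_{j+1,a}\coloneqq h_{j,a}+\lambda_jz_{j,a}\,.
\]
Then, at every stage $j$,
\begin{equation}\label{eq:headtail}
w_{1,a}=h_{j,a}+\lambda_jw_{j,a}\,.
\end{equation}
Expanding $w_{j,a}^2$ gives
\begin{equation}\label{eq:correction}
T_{j,a}=w_{j,a}^2+2t^2(1+\mu_{j,a})\,,
\end{equation}
where
\[
\mu_{j,a}\coloneqq-\frac{t^2}2\bigl(T_{j,a}^{-1}+2z_{j,a}w_{j+1,a}+t^4w_{j+1,a}^2\bigr)\,.
\]
Since $|\val T_{j,a}|\le1$, all the series $z_{j,a}$ and $w_{j,a}$ have valuation at least $-\frac12$. Hence every $\mu_{j,a}$ is infinitesimal.

\subsubsection*{The matrix}
We let $X^*$ be block diagonal, with blocks of four kinds.

\smallskip
(a) The first block is $\bigl(\begin{smallmatrix}1&t\\t&t^2\end{smallmatrix}\bigr)$.

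\smallskip
(b) For every stage $j$ and every $(d,d')\in\{(1,-1),(\frac12,-\frac12),(0,1),(0,-1)\}$, there is a block
\[
\begin{pmatrix}u_j^{d}&u_j^{(d+d')/2}\\u_j^{(d+d')/2}&u_j^{d'}\end{pmatrix}.
\]
The one with $j=s$ and $(d,d')=(1,-1)$ comes right after (a), so that $X^*_{33}=t^{1/\rho}$.

\smallskip
(c) Number the packs by $[R]$, number the slots of each pack by distinct elements of $[\kappa]$, and take $r,\alpha,\beta$ from Lemma~\ref{le:matchings}. Consider the space over $\F$ whose basis consists of one vector $\ve_a$ for each slot and of vectors $\vp_l,\vp'_l$ for $l\in[r]$. Declare this basis to be orthonormal, except that
\[
\ip{\vp_{\alpha(J,a)}}{\vp'_{\beta(J,a)}}\coloneqq\mu_{j,a}
\]
whenever $J$ is a pack of stage $j$ and $a\in J$. By \eqref{eq:induced}, no inner product is assigned twice. The resulting form is positive definite because the $\mu_{j,a}$ are infinitesimal. Put $\vm_{J,a}\coloneqq\vp_{\alpha(J,a)}+\vp'_{\beta(J,a)}$. By Lemma~\ref{le:matchings}, the vectors $\vm_{J,a}$ of one pack are pairwise orthogonal, and $\|\vm_{J,a}\|^2=2(1+\mu_{j,a})$. Finally, let
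\[
\vf_a\coloneqq w_{1,a}\,\ve_a\,,\qquad\vg_J\coloneqq\sum_{a\in J}c_{j,a}\,(w_{j,a}\,\ve_a+t\,\vm_{J,a})\,.
\]
The block is the Gram matrix of all the vectors $\ve_a,\vf_a,\vp_l,\vp'_l,\vg_J$. Its size is $4k+2r+R$. By \eqref{eq:correction}, we have $\|\vg_J\|^2=\sum_{a\in J}c_{j,a}^2T_{j,a}$.

\smallskip
(d) With each stage $j$ and slot $a$ we associate nine \emph{symbols}
\[
t,\quad\lambda_j,\quad h_{j,a},\quad\omega_{j,a},\quad y_{j,a},\quad y_{j,a}^{-1},\quad c_{j,a},\quad w_{j,a},\quad\mu_{j,a}\,,
\]
the first four of which are called \emph{multipliers}. For every pack $J$, every choice $\gamma$ of a multiplier, and every formal monomial $x$ of degree at most $9$ in the nine symbols, we form the list of the pairs $(\gamma,x)$ evaluated at the slots of $J$. We add one more list, consisting of the single pair $(t,t^{-1})$. This makes $O(R)$ lists, and the last block is the matrix that Lemma~\ref{le:products} associates with them.

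\smallskip
All the blocks are positive semidefinite. Since $s$ and $R$ are $O(\kappa)$, the size of $X^*$ is
\begin{equation}\label{eq:size}
n=4k+O(B(\kappa))\le4\log_2P^+(\rho)+O(B(\kappa))\,.
\end{equation}

\begin{proposition}\label{pr:forcing}
If $\varphi(X^*)\succeq0$ and $t$ is rigid, then $u_s$ is fixed.
\end{proposition}
\begin{proof}
We prove the following statement by induction on $j=1,\dots,s+1$:
\begin{equation}\label{eq:induction}
\text{$u_{j-1}$ and $u_{j-1}^{-1}$ are fixed, and $\lambda_j$ and all the $h_{j,a}$ are rigid.}
\end{equation}
For $j=1$ we have $u_0=t$, $\lambda_1=1$, and $h_{1,a}=0$. The additional list in (d) gives $1=t\varphi(t^{-1})$, so \eqref{eq:induction} holds.

Suppose that \eqref{eq:induction} holds for some $j\le s$. We omit the index $j$ from now on, and also the index $a$ when the slot is clear. The multipliers $t,\lambda,h$ are rigid at every slot. Applying Lemma~\ref{le:products} to one factor at a time, we obtain the following rule:
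\begin{itemize}
\item[$(*)$] the factors $t,\lambda,h$ can be pulled out of $\varphi$ in every monomial of degree at most $10$ in the symbols of one slot.
\end{itemize}

\emph{Step 1: orthogonal vectors of the required lengths.} Apply \eqref{eq:hat} to the block (c). For a pack $J$ of stage $j$ and a slot $a\in J$, put
\[
\vb_a\coloneqq\lambda^{-1}(\hat\vf_a-h\,\hat\ve_a)+t\,\bigl(\hat\vp_{\alpha(J,a)}+\hat\vp'_{\beta(J,a)}\bigr)\,.
\]
Since $\varphi$ is $\R$-linear, the orthogonality relations of (c) imply that the vectors $\vb_a$, $a\in J$, are pairwise orthogonal. By \eqref{eq:headtail}, we have $\vf_a=(h+\lambda w)\ve_a$. Using $(*)$ and \eqref{eq:correction}, we get
\begin{align*}
\|\vb_a\|^2&=\lambda^{-2}\bigl(\varphi((h+\lambda w)^2)-2h\,\varphi(h+\lambda w)+h^2\bigr)+t^2\varphi(2+2\mu)\\
&=\varphi(w^2)+\varphi(2t^2(1+\mu))=\varphi(T)
\end{align*}
and
\begin{align*}
\ip{\hat\vg_J}{\vb_a}&=\lambda^{-1}\bigl(\varphi(cw(h+\lambda w))-h\,\varphi(cw)\bigr)+t\,\varphi(2tc(1+\mu))\\
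&=\varphi(cw^2)+\varphi(2t^2c(1+\mu))=\varphi(cT)\,.
\end{align*}

\emph{Step 2: extracting the root.} Let $\xi(d)\coloneqq\varphi(u^d)/u^d$ for $d\in\frac12\Z$. Since $u^q=u_{j-1}$, the induction hypothesis gives $\xi(q)=\xi(-q)=\xi(0)=1$. Put $\vr_J\coloneqq\hat\vg_J-\sum_{a\in J}c_a\vb_a$, and let $\sigma$ and $\varepsilon_J$ be the common values of $\sigma$ and $\varepsilon_i$ on $J$. Step~1 and \eqref{eq:monomials} give
\begin{align*}
\|\vr_J\|^2&=\sum_{a\in J}\bigl(\varphi(c_a^2T_a)-2c_a\varphi(c_aT_a)+c_a^2\varphi(T_a)\bigr)\\
&=u^{\sigma\varepsilon_J}\sum_{(\sigma,i)\in J}2^{i-1}\bigl(\xi(\sigma\varepsilon_i)-2\xi(\sigma d_i)+\xi(\sigma d_{i-1})\bigr)\,.
\end{align*}
Fix a sign $\sigma$ and sum over the packs of stage $j$ with this sign. By \eqref{eq:telescope},
\begin{equation}\label{eq:residuals}
\sum_Ju^{-\sigma\varepsilon_J}\|\vr_J\|^2=q\,(1-\xi(\sigma))\,.
\end{equation}
Hence $\xi(1)\le1$ and $\xi(-1)\le1$. On the other hand, evaluating the image of a block (b) at the vector $(u^{-d/2},-u^{-d'/2})$ gives
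\begin{equation}\label{eq:convex}
\xi(d)+\xi(d')\ge2\,\xi\Bigl(\frac{d+d'}2\Bigr)\,.
\end{equation}
For $(d,d')=(1,-1)$, this forces $\xi(1)=\xi(-1)=1$. Thus $u$ and $u^{-1}$ are fixed, and \eqref{eq:residuals} shows that every $\vr_J$ vanishes.

\emph{Step 3: making the digits rigid.} The equality $\ip{\vr_J}{\vb_a}=0$ reads $\varphi(cT)=c\varphi(T)$, that is, $\xi(\sigma d_i)=\xi(\sigma d_{i-1})$. As $\xi(\sigma d_0)=1$, the series $T$ and $cT$ are fixed at every slot.

The other three cases of \eqref{eq:convex} give $\xi(\frac12)\le1$, $\xi(-\frac12)\le1$, and $\xi(\frac12)+\xi(-\frac12)\ge2$. Therefore $u^{1/2}$ and $u^{-1/2}$ are rigid. Every $\omega$ equals $1$ or $u^{\pm1/2}$, so Lemma~\ref{le:products} applies to the pairs $(\omega,cy^2)$. It gives $\varphi(\omega cT)=\omega\varphi(cT)=\omega cT$. By \eqref{eq:monomials}, $y$ is fixed, and since $y^2=T$, it is rigid. The inverse of $y$ is a real multiple of the series $y$ at the slot $(-\sigma,i)$, so it is rigid as well.

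The series $h_{j+1,a}=h+\lambda y-\lambda t^2y^{-1}$ and $\lambda_{j+1}=\lambda t^4$, as well as their squares, are real linear combinations of monomials of degree at most $10$. Each of these monomials is a product of factors $t,\lambda,h$ and of one of the fixed series $1,y^{\pm1},y^{\pm2}$. By $(*)$, all of them are fixed. This proves \eqref{eq:induction} for $j+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:roots}]
Take $\A\coloneqq\A(X^*)$. The bound on $n$ follows from \eqref{eq:size} and \eqref{eq:behrend}. The matrix $X^*$ is a solution of \eqref{eq:system}. By Lemma~\ref{le:maps}, any solution has the form $X=\varphi(X^*)$, and the last two equations of \eqref{eq:system} say that $t$ is rigid. Proposition~\ref{pr:forcing} gives $X_{33}=\varphi(u_s)=t^{1/\rho}$. The statement over $\R$ follows by transfer.
\end{proof}

\begin{remark}
The parameter can be moved into the objective. On the real spectrahedron $\{X\in\A\colon X\succeq0\}$ we have $X_{11}=1$, so $X_{22}-2\tau X_{12}\ge-\tau^2$, with equality exactly when $X_{12}=\tau$ and $X_{22}=\tau^2$. Thus, for small $\tau>0$, every minimizer of $X_{22}-2\tau X_{12}$ over this fixed spectrahedron has $X_{33}=\tau^{1/\rho}$.
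\end{remark}

\subsection{Estimating the ramification index}\label{sec:corollaries}
It remains to record the standard upper bound.

\begin{lemma}\label{le:degree}
If the value of a program of size $n$ is finite, then its ramification index is at most $2^{Cn^2}$.
\end{lemma}
\begin{proof}
Writing $X=YY^T$, we describe the set of feasible objective values by an existential formula with $n^2$ quantified variables and with quadratic polynomials over $\K$. By \cite[Theorem~14.16]{bpr}, this set has a quantifier-free description by polynomials over $\K$ of degree $2^{O(n^2)}$. Its infimum $v$ is a root of one of them that is not identically zero. If $v$ has ramification index $\rho$, then the substitutions $t^{1/\rho}\mapsto\zeta t^{1/\rho}$, where $\zeta$ ranges over the complex $\rho$th roots of unity, give $\rho$ distinct roots of this polynomial.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
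A finite value of a program of size one belongs to $\K$, so $N(\rho)\ge2$. The two lower bounds follow from Theorem~\ref{thm:primes} and Lemma~\ref{le:degree}. For the upper bound, minimize $X_{33}$ subject to \eqref{eq:system}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:largest}]
The upper bound is Lemma~\ref{le:degree}. For the lower bound, apply Theorem~\ref{thm:roots} to $\rho=2^L$, where $L\coloneqq\lceil n^2e^{-C'\sqrt{\ln n}}\rceil$. If the constant $C'$ is large enough, then for large $n$ the resulting program has size at most $n$. We pad it with zero rows and columns to obtain size exactly $n$.
\end{proof}

\end{document}
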